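# A short proof of the ELBO for joint diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint diffusion gives each of $N$ tokens its own noise level, so that time ranges over the cube $[0,1]^N$. Papa et al. showed that the denoising loss, integrated over this cube against explicit positive weights, yields an evidence lower bound (ELBO). Their proof passes through the fluid limit of a random walk in a random environment. We give a proof with no walk and no limit: multiply the signal-to-noise increments of each token by an independent exponential variable, and average the ordinary finite-step bound. This works for every number of steps and every measurable network. The same two computations, followed by a Riemann sum, give the continuous-time bound with exactly the original weights.

## 1 Introduction

A diffusion model is trained by denoising, and a suitable weighting of its loss bounds its log-likelihood [2–5]. In *joint diffusion* the scalar time becomes a vector $\mathbf t\in[0,1]^N$. One run of the sampler then follows a single monotone path, whereas the loss is an integral over the whole cube.

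Papa et al. [1, Theorem 1] connect the two by averaging over paths. They construct a monotone lattice walk with random rates and prove its fluid limit using a Doob decomposition, a maximal inequality and Gronwall's lemma. They then solve the limiting nonlinear system by a time change and compute the occupation density of its solutions.

All that the theorem requires of a random schedule, however, is that the time vectors at which the network is called have positive densities. One random scale factor per token achieves this. Each term of the finite-step ELBO then has an expectation that is *already* an integral over the cube. This note draws three consequences.

1. The theorem follows from one Gaussian divergence and one change of variables. It holds for samplers with finitely many steps, with no regularity assumption on the network.
2. The same two lemmas give the continuous-time statement, with the weights of [1] and under the continuity assumption made there.
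3. The prior and reconstruction terms are accounted for, so the additive constant is explicit.

No result of [1] is used.

## 2 Joint diffusion

Let $\mathbf x=(\mathbf x_1,\dots,\mathbf x_N)\sim p$ with $\mathbf x_i\in\mathbb R^{d_i}$. Put $d=\sum_i d_i$, and assume $M=\mathbb E_p\|\mathbf x\|^2+d<\infty$ so that the prior term is finite. At time $\mathbf t\in(0,1)^N$ the noisy state has law

$$q_{\mathbf t}(\mathbf z\mid\mathbf x)=\prod_{i=1}^N\mathcal N(\mathbf z_i;\alpha_{t_i}\mathbf x_i,\sigma_{t_i}^2\mathbf I),\qquad \alpha_t,\sigma_t>0,\quad\alpha_t^2+\sigma_t^2=1. \tag{1}$$

The signal-to-noise ratio $\gamma(t)=\alpha_t^2/\sigma_t^2$ is $C^1$ on $(0,1)$, with $\gamma'<0$, $\gamma(0+)=\infty$ and $\gamma(1):=\gamma(1-)\ge0$.

A measurable score network $\mathbf s_\theta$ defines the denoiser $\hat{\mathbf x}_i(\mathbf z,\mathbf t)=(\mathbf z_i+\sigma_{t_i}^2\mathbf s_\theta(\mathbf z;\mathbf t)_i)/\alpha_{t_i}$. With expectations over $\mathbf z\sim q_{\mathbf t}(\cdot\mid\mathbf x)$, their errors are

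$$D_i(\mathbf x,\mathbf t)=\mathbb E\big\|\nabla_{\mathbf z_i}\log q_{\mathbf t}(\mathbf z\mid\mathbf x)-\mathbf s_\theta(\mathbf z;\mathbf t)_i\big\|^2,\qquad e_i(\mathbf x,\mathbf t)=\mathbb E\|\mathbf x_i-\hat{\mathbf x}_i(\mathbf z,\mathbf t)\|^2 .$$

The vector in the first norm equals $\alpha_{t_i}(\mathbf x_i-\hat{\mathbf x}_i)/\sigma_{t_i}^2$. Hence

$$\tfrac12|\gamma'(t_i)|\,e_i=\lambda(t_i)\,D_i,\qquad\text{where }\lambda(t)=\frac{|\gamma'(t)|\,\sigma_t^4}{2\alpha_t^2} \tag{2}$$

is the usual likelihood weight for a scalar time.

**Sampling on a grid.** Take times $\mathbf t^1>\dots>\mathbf t^K$, ordered coordinatewise, and put $\Delta_i^k=\gamma(t_i^{k+1})-\gamma(t_i^k)$. The ancestral (DDPM) sampler [2, 3] starts from $\mathbf z^1\sim\mathcal N(0,\mathbf I)$. In the rescaled variables $\mathbf y_i=\alpha_{t_i}\mathbf z_i/\sigma_{t_i}^2$ its update is, independently over tokens,

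$$\mathbf y_i^{k+1}\sim\mathcal N\big(\mathbf y_i^k+\Delta_i^k\,\hat{\mathbf x}_i(\mathbf z^k,\mathbf t^k),\ \Delta_i^k\mathbf I\big). \tag{3}$$

**Random schedules.** A *clock* is a $C^1$ diffeomorphism $h:(0,1)\to(0,\infty)$, increasing or decreasing. Draw independent rates $a_1,\dots,a_N\sim\mathrm{Exp}(1)$ and set

$$\tau_i(r)=h^{-1}(ra_i),\qquad r>0. \tag{4}$$

The curve $\boldsymbol\tau$ is monotone and joins the corners $\mathbf 0$ and $\mathbf 1$. The model draws $\mathbf a$ and samples along this curve. Its law is $p_\theta=\mathbb E_{\mathbf a}\,p_\theta^{\mathbf a}$, where $p_\theta^{\mathbf a}$ is the output law given $\mathbf a$. We treat both usual versions.

* **(a) Finitely many steps.** Take $h=\gamma-\gamma(1)$ and any $0<r_1<\dots<r_K$. Run (3) on the grid $\mathbf t^k=\boldsymbol\tau(r_k)$, then draw each token from the Gaussian decoder $\mathcal N(\hat{\mathbf x}_i(\mathbf z^K,\mathbf t^K),\mathbf I/(r_Ka_i))$. Here $p_\theta(\mathbf x)$ is a density. Write $\delta_k=r_{k+1}-r_k$ for $k<K$, and $\delta_K=r_K$.

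* **(b) Continuous time.** Take any clock. Run (3) along $\boldsymbol\tau$, in order of decreasing time, at $K$ equally spaced values of $r$ spanning $[\varepsilon,1/\varepsilon]$. Let $\nu_{K,\varepsilon}$ be the law of the last state. With limits taken in the same order as in [1], $p_\theta^{\mathbf a}$ is the weak limit $\lim_{\varepsilon\to0}\lim_{K\to\infty}\nu_{K,\varepsilon}$. The model is defined whenever these limits exist, and convergence along fixed subsequences is enough. Here $p_\theta(\mathbf x)$ is the mass at $\mathbf x$. Appendix B treats data with a density.

> **Theorem 1 (Evidence lower bound).** Let $p_\theta$ be the model (a) or (b). In case (b), assume as in [1, Appendix B.4] that each $D_i(\mathbf x,\cdot)$ is finite and continuous on $(0,1)^N$. Then
>
> $$\mathbb E_p[\log p_\theta(\mathbf x)]\ \ge\ -\sum_{i=1}^N\int_{[0,1]^N}\lambda_i(\mathbf t)\,\mathbb E_p[D_i(\mathbf x,\mathbf t)]\,\mathrm d\mathbf t+C, \tag{5}$$
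>
> where $C\in\mathbb R$ and the weights $\lambda_i(\mathbf t)\in(0,\infty)$ do not depend on $\theta$. Explicitly, with $H=\sum_j h(t_j)$,
>
> $$\lambda_i(\mathbf t)=\lambda(t_i)\,h(t_i)\,W(H)\prod_{j\ne i}|h'(t_j)|. \tag{6}$$
>
> In case (a), with $\kappa=\mathbb E[-\log a_1]$ Euler's constant,
>
> $$W(H)=\sum_{k=1}^K\delta_k\,r_k^{-N-1}e^{-H/r_k},\qquad C=-\frac{\gamma(1)+r_1}{2}M-\frac d2\Big(\log\frac{2\pi}{r_K}+\kappa\Big).$$
>
> In case (b), $W(H)=(N-1)!/H^N$ and $C=-\gamma(1)M/2$.

The boundary of the cube is a null set, on which we put $\lambda_i=1$. Appendix A contains the proof.

Choosing $h(t)=-\log(1-t)$ in case (b) gives

$$\lambda_i(\mathbf t)=\frac{(N-1)!\,\lambda(t_i)\,(1-t_i)\,\big(-\log(1-t_i)\big)}{\prod_j(1-t_j)\,\big(\sum_j-\log(1-t_j)\big)^N},$$

which are exactly the weights of [1]. In that case $C=0$ if the forward process ends in pure noise.

**Relation to the printed statement.** Two points deserve comment, and Appendix B shows that neither can be avoided. First, the minus sign in (5) is missing in [1]. Second, [1] uses one symbol $p_\theta$ for the samplers along all paths, although their laws can differ. We therefore include the draw of the path in the model. When the laws agree, our $p_\theta$ is their common value.

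## 3 Related Work

The closest work is Papa et al. [1], to whom the theorem and the plan of averaging over exponential rates are due. For $h(t)=-\log(1-t)$, the curves (4) are their fluid limits with the cut-off removed, and Lemma 2 is a fixed-$r$ form of their pushforward computation. What we add is that the curves can be the starting point, and that the average can be taken before any limit. This removes the walk, the martingale estimates, the Gronwall argument, the nonlinear system and its time change, that is, all of their Appendices B.1 and B.2.

**Bounds along one schedule.** Lemma 1 is the classical computation of [2, 3], written in the coordinates of stochastic localization [6]. The Gaussian decoder follows [2, 4]. Continuous-time bounds appear in [4, 5] for a scalar time and in [7, 8] for coordinate-dependent schedules. Sahoo et al. [8] observe that the bound is a path-dependent line integral. Wu et al. [9] give a related identity for the optimal denoiser.

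**Random schedules.** Averaging a likelihood bound over generation orders goes back at least to Uria et al. [10]. Diffusion Forcing [11] has an ELBO for causal sequence models with random per-token noise levels. Yoo et al. [12] treat a Gamma variance path as a latent variable in a finite-step ELBO, and also rescale that path by a multiplier per region. Oseledets [13, Appendix A.4] sketches a joint ELBO averaged over monotone paths, using Girsanov's theorem and the I-MMSE identity. To our knowledge, these works do not derive (5) with explicit positive weights on the whole cube.

## 4 Conclusion

The ELBO for joint diffusion is the ordinary diffusion ELBO averaged over one random scale per token. It holds at every step count, and the weights of [1] correspond to one choice of clock in continuous time. The guarantee concerns a sampler whose schedule is random. A guarantee for one prescribed schedule would need further assumptions on how the network varies with $\mathbf t$.

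## A Proof of Theorem 1

Section A.1 bounds the cost of one grid, Section A.2 averages over the rates, and Section A.3 combines the two. We fix $\mathbf x$, omit it from $D_i$ and $e_i$, and write $m_i=\|\mathbf x_i\|^2+d_i$.

Case (a) uses Jensen's inequality, Tonelli's theorem and the chain rule for relative entropy. Case (b) also uses the fact that $\mathrm{KL}(\cdot\|\cdot)$ is jointly lower semicontinuous under weak convergence of probability measures on $\mathbb R^d$ [14, Lemma 1.4.3].

### A.1 The cost of one grid

> **Lemma 1 (Gaussian chain).** Let $P$ be the law of the sampler $(\mathbf z^1,\dots,\mathbf z^K)$ on a fixed grid. Let $Q$ be the law obtained by starting from $q_{\mathbf t^1}(\cdot\mid\mathbf x)$ and replacing $\hat{\mathbf x}_i$ by $\mathbf x_i$ in (3). Then $\mathbf z^k\sim q_{\mathbf t^k}(\cdot\mid\mathbf x)$ under $Q$, and
>
> $$\mathrm{KL}(Q\|P)\le\frac12\sum_{i=1}^N\Big[\gamma(t_i^1)\,m_i+\sum_{k<K}\Delta_i^k\,e_i(\mathbf t^k)\Big]. \tag{7}$$

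*Proof.* In the rescaled variables, (1) says that the $\mathbf y_i$ are independent with laws $\mathcal N(\gamma(t_i)\mathbf x_i,\gamma(t_i)\mathbf I)$. Under $Q$, step $k$ adds independent $\mathcal N(\Delta_i^k\mathbf x_i,\Delta_i^k\mathbf I)$ vectors, which proves the first claim.

Now apply the chain rule. At step $k$, the two kernels for token $i$ have covariance $\Delta_i^k\mathbf I$ and means differing by $\Delta_i^k(\mathbf x_i-\hat{\mathbf x}_i)$. Their expected divergence is therefore $\frac12\Delta_i^ke_i(\mathbf t^k)$. The initial divergence for token $i$, with $\alpha,\sigma,\gamma$ evaluated at $t_i^1$, is

$$\tfrac12\big[\alpha^2\|\mathbf x_i\|^2+d_i(\sigma^2-1-\log\sigma^2)\big]\le\tfrac12\gamma\,m_i,$$

because $\alpha^2\le\gamma$, $\sigma^2\le1$ and $-\log\sigma^2=\log(1+\gamma)\le\gamma$. ∎

### A.2 Averaging over the rates

Let $\mu$ be the measure on $(0,\infty)$ with mass $\delta_k$ at each $r_k$ in case (a), and Lebesgue measure in case (b). In both cases

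$$W(H)=\int r^{-N-1}e^{-H/r}\,\mu(\mathrm dr).$$

In case (b) this follows from the substitution $s=H/r$.

> **Lemma 2 (Change of variables).** For every measurable $F:(0,1)^N\to[0,\infty]$,
>
> $$\mathbb E_{\mathbf a}\int|\tau_i'(r)|\,\lambda(\tau_i(r))\,F(\boldsymbol\tau(r))\,\mu(\mathrm dr)=\int\lambda_i(\mathbf t)\,F(\mathbf t)\,\mathrm d\mathbf t.$$

*Proof.* Fix $r$. The variables $h(\tau_j(r))=ra_j$ are independent exponentials of mean $r$. Hence $\mathbf t=\boldsymbol\tau(r)$ has density $r^{-N}e^{-H/r}\prod_j|h'(t_j)|$. Differentiating (4) gives

$$|\tau_i'(r)|=\frac{a_i}{|h'(t_i)|}=\frac{h(t_i)}{r\,|h'(t_i)|}.$$

Multiply by this density and by $\lambda(t_i)F(\mathbf t)$, and integrate in $\mathbf t$ and $r$. Tonelli's theorem gives the weight (6). ∎

### A.3 Completing the proof

Define the loss along the curve by either of the following expressions, which agree by (2):

$$L(\mathbf a)=\frac12\sum_i\int\Big|\frac{\mathrm d}{\mathrm dr}\gamma(\tau_i)\Big|\,e_i(\boldsymbol\tau)\,\mu(\mathrm dr)=\sum_i\int|\tau_i'|\,\lambda(\tau_i)\,D_i(\boldsymbol\tau)\,\mu(\mathrm dr). \tag{8}$$

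We first show that

$$-\log p_\theta^{\mathbf a}(\mathbf x)\le c(\mathbf a,\mathbf x)+L(\mathbf a), \tag{9}$$

where $c$ is integrable, does not depend on $\theta$, and satisfies $\mathbb E_p\mathbb E_{\mathbf a}\,c=-C$.

**Step 1(a): Finitely many steps.** Let $f(\mathbf z^K)$ be the decoder density at $\mathbf x$. By Jensen's inequality,

$$-\log p_\theta^{\mathbf a}(\mathbf x)=-\log\mathbb E_Q\Big[f\,\frac{\mathrm dP}{\mathrm dQ}\Big]\le\mathrm{KL}(Q\|P)+\frac12\sum_i\Big[r_Ka_i\,e_i(\mathbf t^K)+d_i\log\frac{2\pi}{r_Ka_i}\Big].$$

Here $\gamma(\tau_i(r))=\gamma(1)+ra_i$, so $\Delta_i^k=\delta_ka_i$ and $L(\mathbf a)=\frac12\sum_i\sum_{k\le K}\delta_ka_i\,e_i(\mathbf t^k)$. Inserting (7) gives (9) with

$$c=\frac12\sum_i\Big[(\gamma(1)+r_1a_i)\,m_i+d_i\log\frac{2\pi}{r_Ka_i}\Big].$$

Its mean is $-C$, since $\mathbb E a_i=1$ and $\mathbb E[-\log a_i]=\kappa$.

**Step 1(b): Continuous time.** Let $\mathbf u$ and $\mathbf v$ be the first and last grid points. They depend on $\varepsilon$ but not on $K$. By the chain rule, the divergence $\mathrm{KL}(q_{\mathbf v}(\cdot\mid\mathbf x)\|\nu_{K,\varepsilon})$ between the last marginals is at most $\mathrm{KL}(Q\|P)$.

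The sums over $k$ in (7) are Riemann–Stieltjes sums of continuous functions. As $K\to\infty$, their contribution converges to $L_\varepsilon(\mathbf a)$, the part of (8) with $r\in[\varepsilon,1/\varepsilon]$. Writing $\nu_\varepsilon=\lim_K\nu_{K,\varepsilon}$, lower semicontinuity gives

$$\mathrm{KL}\big(q_{\mathbf v}(\cdot\mid\mathbf x)\,\|\,\nu_\varepsilon\big)\le\frac12\sum_i\gamma(u_i)\,m_i+L_\varepsilon(\mathbf a). \tag{10}$$

As $\varepsilon\to0$ we have $\mathbf u\to\mathbf 1$ and $\mathbf v\to\mathbf 0$. So $q_{\mathbf v}(\cdot\mid\mathbf x)$ tends weakly to the point mass at $\mathbf x$, whose divergence from $p_\theta^{\mathbf a}$ is $-\log p_\theta^{\mathbf a}(\mathbf x)$. Since $L_\varepsilon\le L$, lower semicontinuity gives (9) with $c=\frac12\gamma(1)\sum_im_i$. The kernel $\mathbf a\mapsto p_\theta^{\mathbf a}$ is measurable, being a weak limit of measurable kernels.

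**Step 2: Average.** In either case, (9), Jensen's inequality and Lemma 2 with $F=D_i$ yield

$$\log p_\theta(\mathbf x)\ \ge\ \log\mathbb E_{\mathbf a}\,e^{-c-L}\ \ge\ -\mathbb E_{\mathbf a}\,c-\sum_i\int\lambda_i(\mathbf t)\,D_i(\mathbf x,\mathbf t)\,\mathrm d\mathbf t. \tag{11}$$

Integrating over $\mathbf x\sim p$ proves (5). ∎

## B On the form of the statement

Nothing in this appendix is needed for the proof above.

**The sign.** In both models $p_\theta(\mathbf x)$ is bounded uniformly in $\theta$ and $\mathbf x$: by $\mathbb E_{\mathbf a}\prod_i(r_Ka_i/2\pi)^{d_i/2}$ in case (a), and by $1$ in case (b). For a constant denoiser $\hat{\mathbf x}\equiv\mathbf b$, any positively weighted loss tends to $+\infty$ as $\|\mathbf b\|\to\infty$. Thus (5) would be false with a plus sign.

**A fixed path cannot replace the random one.** Let $N\ge2$, let $p$ be the point mass at $0$, and take any locally integrable weights on the open cube. Fix one curve of the form (4), for instance the diagonal. It is a closed null subset of the open cube. By outer regularity and Urysohn's lemma, there is a continuous $\phi$, equal to $1$ on the curve, with

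$$\sum_i\int\lambda_i(\mathbf t)\,\alpha_{t_i}^2\sigma_{t_i}^{-4}\,\phi(\mathbf t)^2\,\mathrm d\mathbf t<\infty.$$

For $\hat{\mathbf x}=\phi(\mathbf t)\mathbf b$ with $\mathbf b\ne0$, the right side of (5) is finite. Yet by (3) the continuous-time sampler on this curve outputs $\mathbf b$ almost surely, so its log-likelihood is $-\infty$.

**Data with a density.** In case (a), the bound is finite for all $p$ considered here whenever, for example, the denoiser is bounded. In case (b), $p_\theta$ has at most countably many atoms, so (11) forces the weighted loss to be infinite at all but countably many $\mathbf x$. Unless $p$ is purely atomic, the right side of (5) is therefore $-\infty$, and the inequality holds however the left side is read. This applies in particular to the weights of [1].

An informative continuous-time bound for such data results from subtracting the loss of the true score, as in [4, 13]. Let $D_i^*(\mathbf t)$ and $e_i^*(\mathbf t)$ be the values of $\mathbb E_pD_i$ and $\mathbb E_pe_i$ at the denoiser $\mathbb E[\mathbf x\mid\mathbf z]$, which minimizes both.

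> **Proposition 1 (Excess loss).** In case (b) of Theorem 1,
>
> $$\mathrm{KL}(p\|p_\theta)\le\sum_i\int\lambda_i(\mathbf t)\,\big(\mathbb E_pD_i(\mathbf x,\mathbf t)-D_i^*(\mathbf t)\big)\,\mathrm d\mathbf t-C.$$

*Proof.* Let $I(\mathbf t)$ be the mutual information between $\mathbf x$ and $\mathbf z$ at time $\mathbf t$, and let $q_{\mathbf t}$ be the marginal law of $\mathbf z$. For data with a finite second moment, the I-MMSE identity [15, 16] states that $I$ is finite and $C^1$, with $\partial I/\partial t_i=\frac12\gamma'(t_i)\,e_i^*(\mathbf t)$.

Average (10) over $\mathbf x\sim p$. Its left side becomes $I(\mathbf v)+\mathrm{KL}(q_{\mathbf v}\|\nu_\varepsilon)$. By the identity and (2),

$$I(\mathbf v)\ge I(\mathbf v)-I(\mathbf u)=\sum_i\int_\varepsilon^{1/\varepsilon}|\tau_i'|\,\lambda(\tau_i)\,D_i^*(\boldsymbol\tau)\,\mathrm dr.$$

Subtract this finite quantity, and put $F_i=\mathbb E_pD_i-D_i^*\ge0$. As $\varepsilon\to0$ we have $q_{\mathbf v}\to p$ weakly, so lower semicontinuity gives

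$$\mathrm{KL}(p\|p_\theta^{\mathbf a})\le\sum_i\int_0^\infty|\tau_i'|\,\lambda(\tau_i)\,F_i(\boldsymbol\tau)\,\mathrm dr-C.$$

Average over $\mathbf a$, using the convexity of $\mathrm{KL}(p\|\cdot)$ and Lemma 2. ∎
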